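# Linear Program Thresholds for Sparse Nonnegative Recovery in Microarrays with Independent Random Affinities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear program for sparse nonnegative recovery when the $m\times n$ hybridization matrix has independent entries, identically distributed within each row but otherwise arbitrary. One extra spot measures the total concentration, the data are noiseless, and the support, of size $k$, is fixed in advance. Suppose that $m/(k\ln m)\to\infty$. We prove that recovery succeeds when $(k\ln n)/m$ stays below an explicit functional of the entry laws, and fails when it stays above the same functional of the laws with their extreme tails clipped. For $k\to\infty$ and $k=n^{o(1)}$, this gives sharp thresholds $m\sim ck\ln n$. The constant is $c=2$ for light tails, $c\approx1.724$ for a sparse 0/1 design, and $c=\alpha^{\alpha/(\alpha-1)}$ for nonnegative power laws of index $\alpha\in(0,2)\setminus\{1\}$. The best constant over all laws lies between $0.59$ and $0.86$. With no restriction on $k$ or on the laws, we also prove that $(1-o(1))k\ln(n/m)/(1+\ln2)$ spots are necessary as $m$ and $n/m$ grow.

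## 1. Introduction

A compressive sensing microarray has far fewer spots than targets, because each probe is allowed to hybridize with many targets [1]. Let $a_{ij}$ be the affinity of spot $i$ for target $j$, and let $A=(a_{ij})\in\mathbb R^{m\times n}$. A sample is a vector $x^*\ge0$ of concentrations with $k$ nonzero entries, and the array reports $b=Ax^*$. We add one control spot, which reports the total concentration $b_0=\langle e,x^*\rangle$. The decoding problem and its relaxation are

$$\min\|x\|_0\quad\text{s.t. } Ax=b,\ \langle e,x\rangle=b_0,\ x\ge0,\tag{$P_0$}$$

$$\min\|x\|_1\quad\text{s.t. } Ax=b,\ \langle e,x\rangle=b_0,\ x\ge0.\tag{$P_1$}$$

Qin, Xiu, Kong, and Li [2] gave a sufficient condition, in terms of nonnegative restricted isometry and orthogonality constants, for such a pair of programs to have the same unique solution. They closed by suggesting that nonnegativity may admit more types of measurement matrices, including random ones. Affinities are naturally sparse or spread over many orders of magnitude, so this suggests two questions. How many spots does the linear program need for a given affinity law? How much can be gained by choosing the law well?

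Donoho and Tanner [3] translated exact recovery into a statement about faces of polytopes. For Gaussian matrices and a fixed support, they found the threshold $m\sim2k\ln(n/m)$ for large $n/m$ [4]. Bayati et al. [5] and Oymak and Tropp [6] proved that Gaussian transitions of this kind persist, in proportional dimensions, for independent entries under moment conditions. Wang et al. [7] and Kueng and Jung [8] obtained sufficient conditions for random 0/1 matrices. Lecué and Mendelson [9] showed that heavy tails can defeat basis pursuit. For fair 0/1 entries and fixed $k$, Kaibel [10] found the sharp face threshold. To our knowledge, no sharp threshold was known for 0/1 entries of density proportional to $1/k$ with $k\to\infty$, or for entries of infinite variance.

Lower bounds raise a separate difficulty. For uniform recovery of signed vectors by $l_1$ minimization, a logarithmic factor is necessary for every matrix [11]. For nonnegative vectors, $2k+1$ Vandermonde rows suffice for every $n$ [3, 12]. A logarithmic lower bound must therefore use the independence of the entries.

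We address both questions through one quantity. For a law $\mu$ with Cramér transform $\Lambda_\mu^*$, let

$$\gamma_k(\mu)=k\,\mathbb E\,\Lambda_\mu^*(\bar a),$$

where $\bar a$ is the mean of $k$ independent samples from $\mu$. When $m/(k\ln m)$ is large, a fixed support is recovered if $(k\ln n)/m$ is below $\gamma_k(\mu)$ by a fixed margin. It is not recovered if this ratio exceeds, by a fixed margin, the value of $\gamma_k$ after tails of mass $m^{-3}$ are clipped. For $k\to\infty$ and $k=n^{o(1)}$, we obtain the following thresholds.

| Law of the entries | Threshold for $m/(k\ln n)$ |
|---|---|
| Fixed, nondegenerate, with exponential tails | $2$ |
| 0/1 with density $4/(3k)$ | $1.723\ldots$ |
| Fixed, nonnegative, tail index $\alpha\in(0,2)\setminus\{1\}$ | $\alpha^{\alpha/(\alpha-1)}$ |
| Best possible | between $0.59$ and $0.86$ |

In this regime, sparse pooling beats the Gaussian matrix, and so does every such power law with $\alpha<1/2$. A suitable law needs fewer than half as many spots. For fixed $k\ge 2$, the threshold is sharp for every fixed law, which extends Kaibel's theorem. On the other hand, no law removes the logarithm, whatever the size of $k$.

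The use of the Cramér transform for random polytopes goes back to Dyer, Füredi, and McDiarmid [13]; see also [14]. Testing a candidate face at its barycenter appears in [10]. Two lemmas let us dispense with moment assumptions. The first turns a hyperplane through the barycenter into one through all $k$ columns. The second is a converse to Chernoff's bound for arbitrary product laws.

Section 2 collects basic properties. Section 3 proves the recovery theorem, and Section 4 proves the two failure theorems. Section 5 evaluates the thresholds.

We use the following notation. The all-ones vector is $e$, the columns of $A$ are $a_1,\dots,a_n$, and $\|\cdot\|$ is the Euclidean norm. The support $S$ of $x^*$ is fixed, with $2\le k=|S|<n$. The corresponding submatrix is $A_S$, and $\bar a_i=k^{-1}\sum_{j\in S}a_{ij}$. The entries of $A$ are independent, and those of row $i$ have law $\mu_i$, which may depend on $k,m,n$. An independent copy of a column is denoted by $a$. Finally, $\mathcal R$ is the event that $x^*$ is the unique solution of $(P_1)$.

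## 2. Solution Property

Because of the control spot, $\|x\|_1$ is constant on the feasible set. Thus $\mathcal R$ means that $x^*$ is the only feasible point, and then $x^*$ is also the unique solution of $(P_0)$. We recall the face criterion of [3].

**Lemma 1.** *The event $\mathcal R$ occurs if and only if the columns $a_j$, $j\in S$, are affinely independent and there are $y\in\mathbb R^m$ and $\theta\in\mathbb R$ with*

$$\langle y,a_j\rangle=\theta\quad(j\in S),\qquad \langle y,a_j\rangle<\theta\quad(j\notin S).\tag{1}$$

*Proof.* Under (1), a feasible $x$ satisfies $\sum_jx_j(\theta-\langle y,a_j\rangle)=0$, so it is supported on $S$. Affine independence then gives $x=x^*$.

Conversely, an affine dependence on $S$ gives a feasible direction at $x^*$. So does a common point of $\operatorname{aff}\{a_j:j\in S\}$ and $\operatorname{conv}\{a_j:j\notin S\}$. Under $\mathcal R$ these two sets are therefore disjoint, and strict separation gives (1). ∎

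**Definition 2.** For a random variable $\xi$ with law $\mu$, put

$$\Lambda_\mu(y)=\ln\mathbb Ee^{y\xi}\in(-\infty,\infty],\qquad\Lambda_\mu^*(z)=\sup_{y\in\mathbb R}\{yz-\Lambda_\mu(y)\}\ge0.$$

Let $F=k\Lambda_\mu^*(\bar\xi)$, where $\bar\xi$ is the mean of $k$ independent copies of $\xi$, and let $\gamma_k(\mu)=\mathbb EF$. For $0<p\le1/4$, let

$$l=\max\{u:\mathbb P(\xi<u)\le p\},\qquad h=\min\{u:\mathbb P(\xi>u)\le p\}.$$

Then $l\le h$. *Clipping at level $p$* replaces $\xi$ by the nearest point of $[l,h]$, and $\mu^p$ denotes the resulting law. For the matrix $A$, set

$$\gamma=\frac1m\sum_{i=1}^m\gamma_k(\mu_i),\qquad\tilde\gamma=\frac1m\sum_{i=1}^m\gamma_k(\mu_i^{p})\quad\text{with }p=m^{-3}.$$

The next classical estimate holds for every law and every $k\ge1$.

**Lemma 3.** *For $u\ge0$, we have $\mathbb P(F>u)\le2e^{-u}$. Hence $F$ is stochastically dominated by $\ln2$ plus a standard exponential variable. In particular, $\mathbb EF\le1+\ln2$, $\mathbb EF^2\le4$, and $\mathbb EF^4$ is bounded by an absolute constant.*

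*Proof.* For each $y>0$, Markov's inequality shows that $k(y\bar\xi-\Lambda_\mu(y))>u$ has probability at most $e^{-u}$. These events place $\bar\xi$ in nested half-lines, so their union obeys the same bound. The case $y<0$ is symmetric. ∎

We also need the fact that a face lies in a halfspace of small probability.

**Lemma 4.** *Let $r=n/m\ge100$. Outside an event of probability at most $e^{-m}$, the event $\mathcal R$ implies that some closed halfspace $H$ contains all $a_j$, $j\in S$, and satisfies $\mathbb P(a\in H)\le20(\ln r)/r$.*

*Proof.* By Lemma 1, we may assume $k\le m+1$, so that $N=n-k\ge n/2$. The halfspace $H=\{z:\langle y,z\rangle\ge\theta\}$ from (1) misses $N$ independent columns.

Closed halfspaces have VC dimension $d=m+1$. By the $\varepsilon$-net theorem [15], if $N\ge\max(d,8/\varepsilon)$, the probability that some halfspace of measure greater than $\varepsilon$ misses all $N$ columns is at most $2(2eN/d)^d2^{-\varepsilon N/2}$. For $\varepsilon=20(\ln r)/r$, this is at most $2(2er)^{2m}2^{-5m\ln r}\le e^{-m}$. ∎

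## 3. Exact Recovery by the Linear Program

Chernoff's bound supplies a hyperplane through the barycenter of the columns in $S$, but (1) requires a hyperplane through each of them. We obtain one by reweighting the rows.

Let $V=e^\perp\subset\mathbb R^k$. Call a random vector *shuffled* if it is a uniformly random coordinate permutation of a fixed vector of $V$. A shuffled vector $w$ has deterministic norm, and

$$\mathbb Ew=0,\qquad\mathbb Eww^T=\frac{\|w\|^2}{k-1}I_V.\tag{2}$$

The matrix Chernoff inequality [16] concerns a sum of independent positive semidefinite $d\times d$ matrices of norm at most one. If the sum has expectation $uI$, then its least eigenvalue is at most $u/2$ with probability at most $de^{-u/8}$.

Let the $w_i$ be independent shuffled vectors of norm at most one. Put $W=\sum\|w_i\|$ and $M=\sum w_iw_i^T/\|w_i\|$, omitting zero vectors. By (2),

$$\mathbb P\Big(\lambda_{\min}(M|_V)\le\frac{W}{2(k-1)}\Big)\le ke^{-W/(8k)}.\tag{3}$$

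The normalization of $M$ is borrowed from $l_1$ Lewis weight sampling [17].

**Lemma 5.** *Let $0<\delta<1$ and $m\ge\max(k,4/\delta)$. Let $v_1,\dots,v_m$ be independent shuffled vectors of arbitrary norms. With probability at least $1-4m\exp(-\delta^3m/(2400k))$, there is $t\in[0,1]^m$ such that*

$$\sum_it_iv_i=0,\qquad\sum_i(1-t_i)\le\delta m.$$

*Proof.* Order the vectors by decreasing norm, and let $\ell=\lfloor\delta m/4\rfloor\ge\delta m/8$. If $v_{2\ell}=0$, take $t_i=0$ for $i\le2\ell$ and $t_i=1$ otherwise.

If $v_{2\ell}\ne0$, rescale all the vectors so that $\|v_{2\ell}\|=1$, and put $w_i=v_i/\max(1,\|v_i\|)$. Let $I_1$ and $I_2$ be the odd and even indices. Define $W_1,M_1$ and $W_2,M_2$ from these two groups as above, and put $R_\nu=\sum_{i\in I_\nu}w_i$ for $\nu=1,2$. The ordering gives

$$\ell\le W_2\le W_1\le W_2+1\le2W_2.$$

We use each group to cancel the sum of the other. Condition on the group $I_2$, and suppose that the event in (3) does not occur for it. For $i\in I_2$, put

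$$g_i=M_2^{-1}w_i/\|w_i\|,\qquad s_i=\langle g_i,R_1\rangle,$$

where the inverse is taken on $V$, and $g_i=0$ if $w_i=0$. Then $\sum_{i\in I_2}s_iw_i=R_1$ and $\|g_i\|\le2(k-1)/W_2$.

Each $s_i$ is a sum of independent centered terms bounded by $2k/\ell$. By (2), its variance is at most $\|g_i\|^2W_1/(k-1)\le8k/\ell$. Bernstein's inequality gives

$$\mathbb P(|s_i|>\delta/4)\le2\exp\big(-\delta^2\ell/(300k)\big).$$

Define $s_i$ for $i\in I_1$ by exchanging the groups. The same bounds hold.

Except with probability $2ke^{-\ell/(8k)}+2me^{-\delta^2\ell/(300k)}$, which is within the stated bound, we have $|s_i|\le\delta/4$ for all $i$ and $\sum_i(1-s_i)w_i=0$. Take

$$t_i=\frac{1-s_i}{(1+\delta/4)\max(1,\|v_i\|)}\in[0,1].$$

Then $\sum t_iv_i=0$, and $t_i\ge1-\delta/2$ for $i>2\ell$. Therefore $\sum(1-t_i)\le2\ell+\delta m/2\le\delta m$. ∎

**Theorem 6.** *For each $\eta\in(0,1)$ there is $C=C(\eta)$ such that, for arbitrary laws $\mu_i$, the conditions*

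$$m\ge Ck\ln m,\qquad k\ln n\le(\gamma-\eta)m$$

*imply $\mathbb P(\mathcal R)\ge1-C/m$.*

*Proof.* Put $\delta=\eta^2/100$ and $F_i=k\Lambda_{\mu_i}^*(\bar a_i)$. We may assume $m>C$. For large $C$, each exceptional event below has probability $O_\eta(1/m)$. The proof has three steps.

First, we construct the hyperplane. By Lemma 3 and Chebyshev's inequality, we may assume

$$\sum F_i\ge(\gamma-\delta)m,\qquad\sum F_i^2\le5m.\tag{4}$$

Each $F_i$ is finite almost surely. Choose $u_i$, as a measurable function of $\bar a_i$, such that

$$k\big(u_i\bar a_i-\Lambda_{\mu_i}(u_i)\big)\ge F_i-\delta.$$

Let $v_i=u_i(a_{ij}-\bar a_i)_{j\in S}$. Given the multiset of entries in each row of $A_S$, the vectors $v_i$ are independent and shuffled. Take $t$ from Lemma 5, and set

$$y_i=t_iu_i,\qquad\theta=\sum_iy_i\bar a_i.$$

The identity $\sum t_iv_i=0$ says exactly that $\langle y,a_j\rangle=\theta$ for all $j\in S$.

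Second, we check the other columns. Convexity gives $\Lambda_{\mu_i}(t_iu_i)\le t_i\Lambda_{\mu_i}(u_i)$. By (4) and the Cauchy–Schwarz inequality,

$$k\Big(\theta-\sum_i\Lambda_{\mu_i}(y_i)\Big)\ge\sum_iF_i-\sum_i(1-t_i)F_i-\delta m\ge(\gamma-2\delta-\sqrt{5\delta})m\ge\Big(\gamma-\frac\eta2\Big)m.\tag{5}$$

The pair $(y,\theta)$ depends only on $A_S$. By Markov's inequality and a union bound, the conditional probability that some $j\notin S$ has $\langle y,a_j\rangle\ge\theta$ is at most

$$ne^{-(\gamma-\eta/2)m/k}\le e^{-\eta m/(2k)}\le1/m.$$

Third, we prove affine independence. Let $q_i$ be the probability that row $i$ of $A_S$ is not constant. If the row is constantly equal to an atom of mass $\pi$, then $F_i\le k\ln(1/\pi)$. Since $z\ln(1/z)\le1-z$, the constant rows contribute to $\mathbb EF_i$ at most

$$\sum_{\text{atoms}}\pi^kk\ln(1/\pi)\le2\sum_{\text{atoms}}\pi(1-\pi^{k-1})\le2q_i.$$

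The nonconstant rows contribute at most $2\sqrt{q_i}$, by Lemma 3. Hence $\gamma_k(\mu_i)\le4\sqrt{q_i}$. The hypothesis forces $\gamma\ge\eta$, so $\sum q_i\ge\eta^2m/16$.

By Chebyshev's inequality, we may thus assume that at least $\eta^2m/32$ rows of $A_S$ are nonconstant. Center and normalize these rows. Applying (3) conditionally on the row multisets, we may assume that they span $V$. Any $z\in V$ with $A_Sz=0$ is orthogonal to all of them, and so is zero. Lemma 1 completes the proof. ∎

If all $\mu_i$ have mean zero, the control spot can be omitted. In that case $\Lambda_{\mu_i}\ge0$, so (5) gives $\theta>0$, and $y/\theta$ certifies that $x^*$ uniquely minimizes $\|x\|_1$ subject to $Ax=b$, $x\ge0$.

## 4. Distribution-Free Failure

The results of this section also hold without the control spot. Indeed, a unique $l_1$ minimizer without that spot is the only feasible point with it.

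Chernoff's bound need not be accurate for heavy tails, and truncation is a known remedy; see Hahn and Klass [18]. We truncate the likelihood ratio of each coordinate at one common height. This avoids all assumptions on the laws.

**Lemma 7.** *Let $B\ge2$, $0<K<mB$, and $\sigma=\sqrt{(2+B)K}$. Suppose that $H=\{z:\langle y,z\rangle\ge\theta\}$ satisfies*

$$\mathbb P(a\in H)<\tfrac34e^{-K-2\sigma}.\tag{6}$$

*Then there are numbers $q_i\ge0$ with $\sum q_i\le Ke^{-B}$ and the following property. If $0<p_i\le1/4$ and $p_i\ge q_i$ for all $i$, then*

$$\sum_{i=1}^m\Lambda^*_{\mu_i^{p_i}}(z_i)\ge K-2\sigma-2\sum_{i=1}^mp_i\qquad\text{for every }z\in H.\tag{7}$$

*Proof.* Write $a=(\xi_1,\dots,\xi_m)$. Put $X_i=y_i\xi_i+U_i$, where the $U_i$ are independent and uniform on $[0,\varepsilon]$. The $X_i$ have no atoms. Since $H$ is closed, $\mathbb P(\sum X_i\ge\theta)$ still obeys the bound (6) when $\varepsilon$ is small.

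First, we choose a change of measure. For $t\ge0$, let

$$\rho_i=\min\{e^{tX_i-c_i},e^B\},$$

where $c_i=c_i(t)$ is determined by $\mathbb E\rho_i=1$. The expectation is jointly continuous in $(t,c_i)$. As $c_i$ increases, it decreases from $e^B$ to $0$, strictly wherever it is below $e^B$. Thus $c_i(t)$ is well defined and continuous.

It follows that $D_i(t)=\mathbb E\rho_i\ln\rho_i$ is continuous, with $D_i(0)=0$. For fixed $T>0$, the event $e^{-T}<\rho_i<e^B$ confines $X_i$ to an interval of length $(T+B)/t$. Its probability tends to zero as $t\to\infty$, and therefore $D_i(t)\to B$. We may hence fix $t>0$ with $\sum D_i=K$.

Second, we bound the fluctuations. For all real $u$,

$$u^2\le(2+\max(u,0))(u-1+e^{-u}).$$

For $u\le0$, this follows from Taylor's formula. For $u\ge0$, it reduces to $u-2+(2+u)e^{-u}\ge0$, whose left side vanishes at zero and is increasing. Put $u=\ln\rho_i\le B$, multiply by $\rho_i$, and take expectations. This gives $\mathbb E\rho_i\ln^2\rho_i\le(2+B)D_i$.

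Under the product measure with density $\prod\rho_i$, the variable $Z=\sum\ln\rho_i$ therefore has mean $K$ and variance at most $\sigma^2$. The event $|Z-K|\le2\sigma$ has probability at least $3/4$ under this measure. Its original probability is at least $\frac34e^{-K-2\sigma}$. By (6), it contains an outcome with $\sum X_i<\theta$. Since $Z\le t\sum X_i-\sum c_i$, we conclude that

$$t\theta-\sum c_i\ge K-2\sigma.\tag{8}$$

Third, we pass to the clipped laws. Put $\tau_i=(c_i+B)/t$ and $q_i=\mathbb P(y_i\xi_i>\tau_i)$. Since $B\ge2$,

$$D_i=\mathbb E(\rho_i\ln\rho_i-\rho_i+1)\ge e^B\,\mathbb P(\rho_i=e^B)\ge e^Bq_i.$$

Thus $\sum q_i\le Ke^{-B}$.

Let $\tilde\xi_i$ be $\xi_i$ clipped at level $p_i\ge q_i$, with range $[l_i,h_i]$. If $y_i>0$, then $\tau_i\ge y_ih_i$, and so

$$e^{c_i}=\mathbb Ee^{t\min(X_i,\tau_i)}\ge\mathbb E\big[e^{ty_i\tilde\xi_i};\ \xi_i\ge l_i\big]\ge(1-p_i)\,\mathbb Ee^{ty_i\tilde\xi_i}.$$

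The last step holds because $e^{ty_i\tilde\xi_i}$ takes its least value on $\{\xi_i<l_i\}$. The case $y_i<0$ is symmetric. If $y_i=0$, then $\tau_i\ge0$ and $c_i\ge0$. In all cases,

$$\Lambda_{\mu_i^{p_i}}(ty_i)\le c_i+2p_i.$$

Use $ty_i$ in the supremum defining each Cramér transform. Then (8) gives (7). ∎

Our first consequence is the counterpart of Theorem 6.

**Theorem 8.** *For each $\eta\in(0,1)$ there is $C=C(\eta)$ such that, for arbitrary laws $\mu_i$, the conditions*

$$m\ge Ck\ln m,\qquad k\ln n\ge(\tilde\gamma+\eta)m$$

*imply $\mathbb P(\mathcal R)\le C/m$.*

*Proof.* We may assume $m>C$. Put

$$L=m/k,\qquad K=(\tilde\gamma+\eta/2)L,\qquad B=5\ln m,\qquad p=m^{-3}.$$

For large $C$, we have $K<mB$, $Ke^{-B}\le p$, and $\sigma\le\sqrt{18L\ln m}\le\eta L/16$. Also $r=n/m\ge e^{K+\eta L/2}/m\ge100$, so

$$20(\ln r)/r\le60m^2e^{-K-\eta L/2}<\tfrac34e^{-K-2\sigma}.$$

Clipping at level $p$ changes $A_S$ with probability at most $2kmp\le2/m$. By Lemma 3 and Chebyshev's inequality, we therefore have

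$$\sum_i\Lambda^*_{\mu_i^p}(\bar a_i)\le(\tilde\gamma+\eta/4)L\tag{9}$$

except with probability $O_\eta(1/m)$.

Suppose that $\mathcal R$ and (9) hold, and that the exceptional event of Lemma 4 does not occur. The resulting halfspace satisfies (6) and contains $(\bar a_1,\dots,\bar a_m)$. By Lemma 7, the left side of (9) is at least $(\tilde\gamma+3\eta/8)L-1$. This contradicts (9) once $\eta L>8$. ∎

Lemma 7 bounds the total clipped mass over all rows. This allows us to remove the restriction on $k$ as well.

**Theorem 9.** *For each $\eta\in(0,1)$ there is $C=C(\eta)$ such that, for every $k$ and arbitrary laws $\mu_i$, the conditions*

$$n\ge Cm,\qquad k\ln(n/m)\ge(1+\ln2+\eta)m$$

*imply $\mathbb P(\mathcal R)\le3e^{-m/C}$.*

*Proof.* The claim is trivial for $m\le C$. We may therefore assume that both $m$ and $L=\ln(n/m)$ are large in terms of $\eta$. Fix a subset $S_0\subset S$ of size $k_0=\lceil(1+\ln2+\eta)m/L\rceil$. Put

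$$\delta=\eta/50,\qquad K=(1-3\delta)L,\qquad B=\delta^2L-2,\qquad\beta=e^{-\delta^2L/2}.$$

Then $K<mB$, $\sigma\le\delta L$, and $Ke^{-B}\le\beta$. Moreover, $20Le^{-L}<\frac34e^{-K-2\sigma}$.

First, we discretize the clipping levels. Choose $\zeta=\zeta(\eta)\in(0,1)$ such that $(e(1+\zeta)/\zeta)^\zeta\le e^{\delta^3/8}$. A *profile* is a vector of the form

$$p_i=\frac{(1+\nu_i)\beta}{\zeta m},\qquad\nu_i\in\mathbb Z_{\ge0},\quad\sum\nu_i\le\zeta m.$$

There are $\binom{m+\lfloor\zeta m\rfloor}{m}\le e^{\delta^3m/8}$ profiles, and each satisfies $\sum p_i\le2\beta/\zeta\le1/4$. Every $q\ge0$ with $\sum q_i\le\beta$ is dominated by a profile, as one sees by taking $\nu_i=\lfloor\zeta mq_i/\beta\rfloor$.

Second, fix a profile and clip row $i$ at level $p_i$. Denote the new entries by $\tilde a_{ij}$. Each column changes with probability at most $4\beta/\zeta$. Hence more than $\delta k_0$ columns of $S_0$ change with probability at most

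$$2^{k_0}(4\beta/\zeta)^{\delta k_0}\le e^{-\delta^3Lk_0/4}\le e^{-\delta^3m/4}.$$

A sum of $m$ independent standard exponential variables exceeds $(1+\eta/2)m$ with probability at most $e^{-\eta^2m/12}$. By Lemma 3, all nonempty $T\subset S_0$ therefore satisfy

$$|T|\sum_i\Lambda^*_{\mu_i^{p_i}}\Big(\frac1{|T|}\sum_{j\in T}\tilde a_{ij}\Big)\le(1+\ln2+\eta/2)m,\tag{10}$$

except with probability $2^{k_0}e^{-\eta^2m/12}$. Since $k_0\le3m/L+1$, this probability is also at most $e^{-\delta^3m/4}$.

Exclude these two events for every profile, together with the exceptional event of Lemma 4. The excluded probability is at most $2e^{-\delta^3m/8}+e^{-m}$.

Third, suppose that $\mathcal R$ occurs. Apply Lemma 7 to the halfspace of Lemma 4, and choose a profile dominating $q$. Let $T$ be the set of columns of $S_0$ that this profile leaves unchanged. Then $|T|\ge(1-\delta)k_0$, and the barycenter of these columns lies in $H$. By (7) and (10),

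$$(1-5\delta)L-1\le\frac{(1+\ln2+\eta/2)m}{(1-\delta)k_0}\le\frac{1-\eta/6}{1-\delta}\,L.$$

Since $6\delta<\eta/6$, this is impossible for large $L$. ∎

## 5. Recovery Thresholds

Theorems 6 and 8 give a sharp threshold whenever $\gamma$ and $\tilde\gamma$ have the same limit. To compute limits, note that $\gamma_k(\mu)=\gamma_1(\nu)$, where $\nu$ is the law of the sum of $k$ samples. This value is unchanged if the sum is shifted or rescaled.

**Lemma 10.** *Let the laws $\nu_s$ converge weakly to $\nu$.*

*(i) If $z_s\to z$ and $\nu$ has mass on both sides of $z$, then $\limsup\Lambda_{\nu_s}^*(z_s)\le\Lambda_\nu^*(z)$.*

*(ii) If $\nu$ has no atoms, then $\limsup\gamma_1(\nu_s)\le\gamma_1(\nu)$.*

*(iii) If $\Lambda_{\nu_s}(y)\to\Lambda_\nu(y)$ whenever $\Lambda_\nu(y)<\infty$, then $\liminf\gamma_1(\nu_s)\ge\gamma_1(\nu)$.*

*Proof.* Realize the laws by variables $X_s\to X$ almost surely.

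In (i), there are $d,c>0$ such that, for large $s$, both $\{X_s>z_s+d\}$ and $\{X_s<z_s-d\}$ have probability at least $c$. Then $yz_s-\Lambda_{\nu_s}(y)\le\ln(1/c)-d|y|$, so near-maximizers $y_s$ are bounded. Along any subsequence with $y_s\to y$, Fatou's lemma gives $\liminf\Lambda_{\nu_s}(y_s)\ge\Lambda_\nu(y)$. This proves (i).

If $\nu$ has no atoms, (i) applies almost surely with $z_s=X_s$. The variables $\Lambda_{\nu_s}^*(X_s)$ are uniformly integrable by Lemma 3, and (ii) follows.

In (iii), testing each fixed $y$ gives $\liminf\Lambda_{\nu_s}^*(X_s)\ge\Lambda_\nu^*(X)$. Fatou's lemma completes the proof. ∎

We can now state the main result.

**Theorem 11.** *Let $n\to\infty$, $2\le k=n^{o(1)}$, and $m=\lceil ck\ln n\rceil$ for a fixed $c>0$. Let all entries of $A$ have law $\mu$. In each of the following cases, $\mathbb P(\mathcal R)\to1$ if $cg>1$, and $\mathbb P(\mathcal R)\to0$ if $cg<1$.*

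*(a) $k$ is fixed, $\mu$ is any fixed law, and $g=\gamma_k(\mu)$.*

*(b) $k\to\infty$, $\mu$ is fixed and nondegenerate with $\Lambda_\mu$ finite near zero, and $g=1/2$.*

*(c) $k\to\infty$, $\mu$ is Bernoulli with parameter $\lambda/k$ for a fixed $\lambda>0$, and*

$$g=\varphi(\lambda):=\mathbb E[N\ln(N/\lambda)],\qquad N\sim\operatorname{Poisson}(\lambda).$$

*(d) $k\to\infty$, $\mu$ is a fixed law on $[0,\infty)$ with $\mu((u,\infty))\sim c_0u^{-\alpha}$ for some $c_0>0$ and $\alpha\in(0,2)\setminus\{1\}$, and $g=\alpha^{\alpha/(1-\alpha)}$.*

*Proof.* Here $(k\ln m)/m\to0$ and $(k\ln n)/m\to1/c$. By Theorems 6 and 8, it suffices to prove

$$\liminf\gamma\ge g\ge\limsup\tilde\gamma.$$

(a) Only the second inequality needs proof. Fix a sample of size $k$, with mean $\bar\xi$. Almost surely, clipping leaves it unchanged for all small $p$. If $\mu$ has mass on both sides of $\bar\xi$, apply Lemma 10(i) to $\mu^p\to\mu$. Otherwise, $\bar\xi$ is almost surely an atom at an end of the support. In that case, for small $p$,

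$$\Lambda_{\mu^p}^*(\bar\xi)\le-\ln\mu(\{\bar\xi\})=\Lambda_\mu^*(\bar\xi).$$

Uniform integrability gives the claim.

(c) Clipping has no effect for large $n$. If a row of $A_S$ has $N_k$ ones, then

$$F=N_k\ln\frac{N_k}\lambda+(k-N_k)\ln\frac{k-N_k}{k-\lambda}.$$

This converges in law to $N\ln(N/\lambda)-N+\lambda$. Lemma 3 allows us to take expectations.

(b) and (d) Clipping changes a sum of $k$ samples with probability at most $2km^{-3}\to0$. The clipped and unclipped sums therefore have the same normalized limit $X$. We apply Lemma 10(ii) to the clipped sums and Lemma 10(iii) to the unclipped ones. It remains to check the hypothesis of (iii) and to compute $\mathbb E\Lambda_X^*(X)$.

In (b), $X$ is standard normal, and the cumulant generating functions converge to $y^2/2$. The value is $\mathbb EX^2/2=1/2$.

In (d), $X$ is a totally skewed stable variable [19]. It has no atoms, and $\Lambda_X(y)=\infty$ for $y>0$.

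If $\alpha<1$, then $\ln\mathbb Ee^{-s\xi}\sim-c_1s^\alpha$ as $s\downarrow0$, for some $c_1>0$. After normalization, the transforms of the sums converge to $\mathbb Ee^{-sX}=e^{-s^\alpha}$ for $s\ge0$. Put $\kappa=\alpha/(1-\alpha)$. For $z>0$,

$$\Lambda_X^*(z)=(1-\alpha)(\alpha/z)^\kappa,\qquad\mathbb EX^{-\kappa}=\frac1{\Gamma(\kappa)}\int_0^\infty s^{\kappa-1}e^{-s^\alpha}\,ds=\frac1{1-\alpha}.$$

The value is $\alpha^\kappa$.

If $\alpha>1$, then $\ln\mathbb Ee^{-s(\xi-\mathbb E\xi)}\sim c_1s^\alpha$. The transforms converge to $\mathbb Ee^{-sX}=e^{s^\alpha}$ for $s\ge0$. Put $\kappa=\alpha/(\alpha-1)$ and $z_-=\max(-z,0)$. Then

$$\Lambda_X^*(z)=(\alpha-1)(z_-/\alpha)^\kappa.$$

The classical formula $\mathbb EX_-^\kappa=\Gamma(\kappa)/\Gamma(\kappa/\alpha)$ [20] gives $\mathbb EX_-^\kappa=1/(\alpha-1)$. The value is $\alpha^{-\kappa}$. In both ranges, the value equals $\alpha^{\alpha/(1-\alpha)}$. ∎

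Since $\varphi(4/3)=0.5802\ldots$, case (c) gives the threshold $1.723\ldots\times k\ln n$ for density $4/(3k)$. Combining sparse pooling with widely spread weak affinities does better still.

**Example 12.** Fix $k$, a number $q\in[0,1)$, and a positive integer $J$. Let $\xi=1$ with probability $q$. Otherwise let $\xi=\varepsilon^l$, with $l$ uniform on $\{1,\dots,J\}$. All affinities lie in $(0,1]$.

Let $\varepsilon\downarrow0$. If the sample contains a one, testing fixed values of $y$ shows that $\liminf F$ is at least the corresponding value for the Bernoulli$(q)$ law.

Suppose instead that the sample contains no one, and that its largest entry is $\varepsilon^l$. Take $y=-\varepsilon^{1/2-l}$. Then $y\bar\xi\to0$ and $\mathbb Ee^{y\xi}\to(1-q)U$, where $U=(J-l+1)/J$. Thus $\liminf F$ exceeds the Bernoulli value $-k\ln(1-q)$ by at least $-k\ln U$. As $J\to\infty$, the variable $-k\ln U$ converges in law to a standard exponential variable. Fatou's lemma now gives

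$$\gamma_k^*:=\sup_\mu\gamma_k(\mu)\ \ge\ \gamma_k(\operatorname{Bernoulli}(q))+(1-q)^k.\tag{11}$$

**Theorem 13.** *We have $1\le\gamma_k^*\le1+\ln2$ and $\liminf_{k\to\infty}\gamma_k^*>1.167$. Moreover, fix $\varepsilon\in(0,1)$, and let $n\to\infty$ with $2\le k=n^{o(1)}$.*

*(i) If $m=\lceil(1+\varepsilon)k\ln n/\gamma_k^*\rceil$, then some entry law, depending on $k$ and $\varepsilon$, gives $\mathbb P(\mathcal R)\to1$.*

*(ii) If $m\le(1-\varepsilon)k\ln n/\gamma_k^*$, then $\mathbb P(\mathcal R)\to0$ uniformly over all laws $\mu_1,\dots,\mu_m$.*

*Proof.* The upper bound on $\gamma_k^*$ is Lemma 3. Taking $q=0$ in (11) gives $\gamma_k^*\ge1$. Taking $q=1/(5k)$ gives

$$\liminf\gamma_k^*\ge\varphi(1/5)+e^{-1/5}=1.1672\ldots.$$

For (i), choose $\mu$ with $\gamma_k(\mu)\ge\gamma_k^*-\varepsilon/4$. Since $(k\ln n)/m\le\gamma_k^*-\varepsilon/2$, Theorem 6 applies with $\eta=\varepsilon/4$.

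For (ii), adding rows preserves recovery, so we may take the largest permitted $m$. Then $(k\ln n)/m\ge\gamma_k^*+\varepsilon\ge\tilde\gamma+\varepsilon$, and Theorem 8 applies. ∎

## 6. Conclusion

For a fixed support of size $k=n^{o(1)}$, we have located the threshold of the linear program for sparse, light-tailed, and power-law random microarrays. We have also shown that the best threshold over all entry laws is asymptotically $k\ln n/\gamma_k^*$. For large $k$, this is less than half the Gaussian threshold. When $m$ and $n/m$ are large, order $k\ln(n/m)$ spots remain necessary for every law and every $k$. Designs with $O(k)$ spots must therefore leave the independent model studied here.

Several questions remain open. We have not determined $\gamma_k^*$ exactly. For laws whose extreme tails make $\gamma$ and $\tilde\gamma$ differ, Theorems 6 and 8 only bracket the threshold. Our recovery theorem concerns noiseless data and a fixed support. Sharp constants for noisy data, for all supports at once, and for $k$ equal to a fixed power of $n$ are left for future work.

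## References

[1] W. Dai, M. A. Sheikh, O. Milenkovic, and R. G. Baraniuk, "Compressive sensing DNA microarrays," *EURASIP Journal on Bioinformatics and Systems Biology*, Article ID 162824, 2009.

[2] L. Qin, N. Xiu, L. Kong, and Y. Li, "Linear program relaxation of sparse nonnegative recovery in compressive sensing microarrays," *Computational and Mathematical Methods in Medicine*, 2012.

[3] D. L. Donoho and J. Tanner, "Sparse nonnegative solution of underdetermined linear equations by linear programming," *Proceedings of the National Academy of Sciences*, vol. 102, pp. 9446–9451, 2005.

[4] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *Journal of the American Mathematical Society*, vol. 22, pp. 1–53, 2009.

[5] M. Bayati, M. Lelarge, and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *Annals of Applied Probability*, vol. 25, pp. 753–822, 2015.

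[6] S. Oymak and J. A. Tropp, "Universality laws for randomized dimension reduction, with applications," *Information and Inference*, vol. 7, pp. 337–446, 2018.

[7] M. Wang, W. Xu, and A. Tang, "A unique 'nonnegative' solution to an underdetermined system: from vectors to matrices," *IEEE Transactions on Signal Processing*, vol. 59, pp. 1007–1016, 2011.

[8] R. Kueng and P. Jung, "Robust nonnegative sparse recovery and the nullspace property of 0/1 measurements," *IEEE Transactions on Information Theory*, vol. 64, pp. 689–703, 2018.

[9] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," *Journal of the European Mathematical Society*, vol. 19, pp. 881–904, 2017.

[10] V. Kaibel, "Low-dimensional faces of random 0/1-polytopes," in *Integer Programming and Combinatorial Optimization*, Springer, 2004.

[11] N. Linial and I. Novik, "How neighborly can a centrally symmetric polytope be?" *Discrete and Computational Geometry*, vol. 36, pp. 273–281, 2006.

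[12] H. B. Zarucha and P. Jung, "Non-negative sparse recovery at minimal sampling rate," arXiv:2409.00503, 2024.

[13] M. E. Dyer, Z. Füredi, and C. McDiarmid, "Volumes spanned by random points in the hypercube," *Random Structures and Algorithms*, vol. 3, pp. 91–106, 1992.

[14] D. Gatzouras and A. Giannopoulos, "Threshold for the volume spanned by random points with independent coordinates," *Israel Journal of Mathematics*, vol. 169, pp. 125–153, 2009.

[15] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *Journal of the ACM*, vol. 36, pp. 929–965, 1989.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, pp. 389–434, 2012.

[17] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," in *Proceedings of the 47th ACM Symposium on Theory of Computing*, 2015.

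[18] M. G. Hahn and M. J. Klass, "Approximation of partial sums of arbitrary i.i.d. random variables and the precision of the usual exponential upper bound," *Annals of Probability*, vol. 25, pp. 1451–1470, 1997.

[19] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.

[20] V. M. Zolotarev, *One-Dimensional Stable Distributions*, American Mathematical Society, 1986.
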